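# Minimax-Optimal Reweighting for Every Multiclass Loss With Partially Corrupted Labels

Claude

*Autonomous unpublished manuscript*

***Abstract*— Wang, Liu, and Tao studied multiclass learning when an unknown proportion of the examples carry random labels. They showed that importance reweighting is consistent if some label has zero probability at some input. We determine the optimal rate of this convergence for every bounded loss. The minimax clean excess risk of selecting a classifier from a class of given size is a sum of four explicit terms. The upper and lower bounds agree up to absolute constants, uniformly in the loss, the number of classes, the noise level, the sample size, the confidence, and the size of the anchor set. The rate is attained by nonnegative weights that solve one linear program and need no posterior estimate. Unbiased loss correction can miss this rate by a power of the number of classes, even when it is given the noise level. We also identify the losses for which anchors are necessary, and we prove consistency for infinite classes and unbounded, nonconvex losses.**

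***Index Terms*— Anchor sets, importance reweighting, label noise, minimax rates, multiclass classification.**

## I. Introduction

Large training sets are often annotated by people whose work cannot be checked. When some of them answer at random, the learner receives a mixture of informative and meaningless labels. It knows neither which labels are meaningless nor how many there are. To plan such a data collection, one needs to know how many examples are required for a given accuracy.

Wang, Liu, and Tao [1] considered this problem with $m$ classes and an unknown proportion $\gamma$ of random labels. They estimate the noisy posterior, derive $\gamma$ and a set of weights from it, and minimize the reweighted empirical risk. Their main result [1, Th. 2] states that, for a convex loss, the learned classifier converges to the best classifier in the class under the clean distribution. The result assumes an *anchor*, that is, an input at which some label is impossible.

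That theorem gives no rate. The general finite-sample bounds for corrupted labels [3], [5] require the noise level to be known, and even then they do not match. With $\theta=1-\gamma$ and $n$ examples, the upper bound of [5] has order $1/(\theta\sqrt n)$, whereas the lower bound has order $1/\sqrt{\theta n}$.

In this paper, we find the optimal rate for each loss separately, with the noise level unknown. Suppose that there are $N$ hypotheses, that the noise level is at most $\gamma$, and that one of $M$ candidate sets is an anchor set of mass at least $p$. Put $s=\log(N/\delta)/n$ and $r=\log(M/\delta)/(np)$. We prove that the minimax excess risk at confidence $1-\delta$ is, up to absolute constants,

$$
A\min\{1,\sqrt s\}+B\min\Big\{1,\sqrt{\frac s\theta}\Big\}+K\Big(\frac{\sqrt s}{\theta}\Big)+\min\{A,B\}\min\Big\{\gamma,\frac{\sqrt{\gamma r}}{\theta}\Big\}.
$$

Here $A$ measures the part of the loss that does not depend on the label, and $B$ measures the part that does. The function $K$ describes how the latter is spread over the classes. The four terms are the costs of having $n$ inputs, of having only $\theta n$ informative labels, of not knowing which labels these are, and of not knowing $\gamma$. Each of the two orders in [5] is correct for some losses in some range of the parameters, and other losses exhibit different exponents.

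Section II reviews earlier work, and Section III sets up the problem. Section IV constructs the weights, proves the matching bounds, and evaluates them for logistic and hinge losses. Section V concludes the paper.

## II. Related Work

Importance reweighting for label noise was introduced by Liu and Tao [2] for two classes and extended in [1]. Both works estimate the noisy posterior. A second approach replaces the loss by an unbiased estimate of it [3], [4]. For this approach, van Rooyen and Williamson [5] proved the general bounds quoted above. They analyzed particular examples and left open which bound is responsible for the gap in general. Their work is the closest predecessor of our finite-sample result.

Other results concern special losses or models. Losses whose sum over the labels is constant tolerate uniform noise [6]. Minimax rates for the zero-one loss are known under a signal-strength condition [7] and, for two classes with unknown noise rates, under smoothness conditions [8]. Chua *et al.* [9] found the dependence on the number of labels in convex optimization with locally private labels. There the learner designs the noise, and the lower bound is for a worst-case Lipschitz loss.

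Estimating $\gamma$ is a mixture proportion problem. Minimizing a ratio of confidence bounds over candidate sets is due to Blanchard, Lee, and Scott [10], and Scott [11] obtained a rate under an anchor-set condition. Recently, de Juan *et al.* [12] gave finite-sample guarantees for estimating a whole transition matrix without posterior estimation. Our estimator of $\gamma$ is a version of the one in [10] and [11]. What we add is the sharp effect of its error on the excess risk of each loss.

We also borrow several general ideas. The duality between biased linear estimators and two-point lower bounds comes from [13]–[15]. Fitting a distribution to finitely many moments follows minimum-distance estimation [16] and mean matching [17]. Imposing confidence constraints at several scales follows Lepskii [18]. The function $K$ is built from Peetre's $K$-functional [19], and the testing inequalities are standard [20].

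## III. Formulation of the Problem

Let $(X,Y)\sim D$ take values in $\mathcal X\times[m]$, where $m\ge2$. Fix a known probability vector $u$ with $0<u_k\le2/3$ for all $k$. Independently of $(X,Y)$, the label is kept with probability $\theta=1-\gamma>0$ and is otherwise replaced by a fresh draw from $u$. We call the result $\hat Y$. The model of [1] is the case of uniform $u$. The learner observes $n$ independent pairs $(X_i,\hat Y_i)$.

A loss assigns to each possible output $a$ a vector $\ell(a)=(\ell(a,k))_{k\le m}$. The clean risk of a hypothesis $f$ is $R(f)=\mathbb E\,\ell(f(X),Y)$. For $v\in\mathbb R^m$, write

$$
\bar v=\sum_ku_kv_k,\qquad v^\circ=v-\bar v\mathbf 1,\qquad \|v\|_q=\Big(\sum_ku_k|v_k|^q\Big)^{1/q}.
$$

Let $V$ be the set of all differences $\ell(a')-\ell(a)$, and define

$$
A=\sup_{v\in V}|\bar v|,\qquad B=\sup_{v\in V}\|v^\circ\|_\infty,\qquad K(\tau)=\sup_{v\in V}K(v,\tau),
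$$

where

$$
K(v,\tau)=\min_{t\ge0}\big\{t+\tau\,\|(|v^\circ|-t)_+\|_2\big\}. \tag{1}
$$

Except in Theorem 2, we assume that $A$ and $B$ are finite. For uniform $u$, the condition $A=0$ is the symmetry condition of [6]. The function $K$ is nondecreasing and satisfies

$$
K(\tau)\le B\min\{1,\tau\},\qquad K(c\tau)\le cK(\tau)\quad(c\ge1). \tag{2}
$$

To obtain a rate, we quantify the anchor assumption in the manner of [11]. Let $U=D_X\otimes u$ be the law of a randomly labeled example. The learner is given a family $\mathcal S$ of subsets of $\mathcal X\times[m]$. We call $(D,\gamma)$ *admissible* if $\gamma\le\gamma_0$ and

$$
D(S)=0\quad\text{and}\quad U(S)\ge p\quad\text{for some }S\in\mathcal S. \tag{3}
$$

The value $p=0$ means that (3) is not required.

The *minimax excess risk* $\varepsilon^*$ is the infimum of all $\varepsilon$ with the following property. For every $\mathcal X$, every class $F$ with $|F|\le N$, and every $\mathcal S$ with $|\mathcal S|\le M$, some possibly randomized learner returns $f_n\in F$ such that

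$$
\mathbb P\Big(R(f_n)-\min_{f\in F}R(f)>\varepsilon\Big)\le\delta
$$

for all admissible $(D,\gamma)$. As in [1], the output belongs to $F$. The loss is fixed in this definition.

We write $\lesssim$, $\gtrsim$, and $\asymp$ for relations that hold up to absolute constants, and $e_k$ for the $k$th unit vector. We use Bernstein's inequality in the following form. Suppose that $n$ independent variables lie within $b$ of their means and have average variance at most $\sigma^2$. Then their average is within $\sigma\sqrt{2z}+bz$ of its mean with probability at least $1-2e^{-nz}$.

## IV. Optimal Learning by Reweighting

We give each input $m$ nonnegative weights $\beta_{i1},\dots,\beta_{im}$ that sum to one. The classifier $f_n$ minimizes

$$
\hat R_\beta(f)=\frac1n\sum_{i=1}^n\sum_{k=1}^m\beta_{ik}\,\ell(f(X_i),k) \tag{4}
$$

over $F$. This objective is convex whenever the loss is convex.

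Two special choices of weights appear in the analysis. The unobserved weights $\beta^*_{ik}=\mathbf 1\{Y_i=k\}$ give the clean empirical risk $\hat R$. The weights $\beta_{ik}=u_k$ give a risk $\hat R_u$ that involves no labels.

### A. Estimation of the Weights

Let $G$ be a set of at most $N$ hypotheses, which may depend on $X_1,\dots,X_n$. For a finite class we take $G=F$. Let $\Lambda\subset(0,1]$ be a finite set of trial values for $\theta$, and put

$$
z=\frac{\log(6|\Lambda|N^2/\delta)}{n},\qquad 
\omega(\vartheta)=2K\Big(\frac{\sqrt z}{\vartheta}\Big)+B\sqrt{\frac z\vartheta}+\frac{2Bz}{\vartheta}.
$$

Small coordinates of a loss difference can add much variance under random labels while having little effect on the clean risk. We therefore remove them by soft thresholding. For $v\in V$ and $\vartheta\in\Lambda$, let $t$ be the smallest minimizer in (1) at $\tau=\sqrt z/\vartheta$, and set

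$$
\varphi_\vartheta(v)=\psi^\circ,\qquad\text{where }\psi=\operatorname{sign}(v^\circ)\,(|v^\circ|-t)_+ .
$$

For $f,f'\in G$, let $v_i=\ell(f(X_i))-\ell(f'(X_i))$. For an $n\times m$ array $w$, define

$$
C_{ff'}(w)=\frac1n\sum_{i,k}w_{ik}\,v_i^\circ(k),\qquad 
T^\vartheta_{ff'}=\frac1n\sum_i\varphi_\vartheta(v_i)(\hat Y_i).
$$

Whenever the rows of $\beta$ are probability vectors, we have $|C_{ff'}(\beta)|\le B$ and

$$
\hat R_\beta(f)-\hat R_\beta(f')=\hat R_u(f)-\hat R_u(f')+C_{ff'}(\beta). \tag{5}
$$

**Lemma 1.** Conditionally on the clean sample, with probability at least $1-\delta/3$,

$$
|T^\vartheta_{ff'}-\theta C_{ff'}(\beta^*)|\le(\theta+\vartheta)\,\omega(\vartheta)\quad\text{for all }f,f'\in G,\ \vartheta\in\Lambda. \tag{6}
$$

*Proof:* Fix $f,f',\vartheta$, and write $\tau=\sqrt z/\vartheta$ and $K=K(\tau)$. For each $v\in V$, we have $\|v^\circ-\psi\|_\infty\le t$, and hence $|\bar\psi|\le t$. Moreover, $t\le\|v^\circ\|_\infty$ and $\|\psi\|_\infty=\|v^\circ\|_\infty-t$. Since centering does not increase $\|\cdot\|_2$, the vector $\varphi=\varphi_\vartheta(v)$ satisfies

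$$
\|v^\circ-\varphi\|_\infty\le2K,\qquad\|\varphi\|_2\le K/\tau,\qquad\|\varphi\|_\infty\le B.
$$

Condition on the clean sample, and let $\varphi_i=\varphi_\vartheta(v_i)$. Because $\varphi_i$ is centered under $u$,

$$
\mathbb E\,\varphi_i(\hat Y_i)=\theta\varphi_i(Y_i),\qquad \mathbb E\,\varphi_i(\hat Y_i)^2\le\theta B^2+K^2/\tau^2 .
$$

Thus the mean of $T^\vartheta_{ff'}$ is within $2\theta K$ of $\theta C_{ff'}(\beta^*)$. By Bernstein's inequality, with probability at least $1-2e^{-nz}$, the left side of (6) is at most

$$
2\theta K+\sqrt2\,\vartheta K+B\sqrt{2\theta z}+2Bz .
$$

This is at most $(\theta+\vartheta)\omega(\vartheta)$, since $\sqrt{2\theta\vartheta}\le\theta+\vartheta$. A union bound over at most $|\Lambda|N^2$ triples finishes the proof. □

Let $\hat\gamma\in[0,1]$ be an upper estimate of $\gamma$, to be constructed in Section IV-B. We solve the following linear program in $(\hat\theta,w)$:

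$$
\begin{aligned}
\min\ &\hat\theta\\
\text{s.t. }&1-\hat\gamma\le\hat\theta\le1,\qquad w_{ik}\ge0,\qquad\textstyle\sum_kw_{ik}=\hat\theta\ \text{ for all }i,\\
&|C_{ff'}(w)-T^\vartheta_{ff'}|\le(\hat\theta+\vartheta)\,\omega(\vartheta)\ \text{ for all }f,f'\in G,\ \vartheta\in\Lambda .
\end{aligned} \tag{7}
$$

The weights are $\beta=w/\hat\theta$. If $\hat\theta=0$ or the program is infeasible, we set $\beta_{ik}=u_k$.

**Lemma 2.** Suppose that (6) holds and $\hat\gamma\ge\gamma$. Then (7) is feasible, and $\rho=\hat\theta/\theta$ satisfies

$$
0\le1-\rho\le\min\{\hat\gamma,\ (\hat\gamma-\gamma)/\theta\}. \tag{8}
$$

Furthermore, for all $f,f'\in G$,

$$
\hat R(f)-\hat R(f')\le\rho\big[\hat R_\beta(f)-\hat R_\beta(f')\big]+(1-\rho)\big[\hat R_u(f)-\hat R_u(f')\big]+\Omega, \tag{9}
$$

where $\Omega=2\min\{B,\ \min_{\vartheta\in\Lambda}(1+\vartheta/\theta)\,\omega(\vartheta)\}$.

*Proof:* The pair $(\theta,\theta\beta^*)$ is feasible. Hence $1-\hat\gamma\le\hat\theta\le\theta$, which gives (8). The solution satisfies $w=\hat\theta\beta$. Combining its constraints with (6), we obtain

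$$
|\hat\theta C_{ff'}(\beta)-\theta C_{ff'}(\beta^*)|\le2(\theta+\vartheta)\,\omega(\vartheta)
$$

for every $\vartheta\in\Lambda$. The left side is also at most $2\theta B$. Therefore, $C_{ff'}(\beta^*)\le\rho\, C_{ff'}(\beta)+\Omega$. Applying (5) to $\beta^*$ and to $\beta$ yields (9). □

### B. Estimation of the Noise Level

For $S\in\mathcal S$, let

$$
a_S=\frac1n\sum_i\mathbf 1\{(X_i,\hat Y_i)\in S\},\qquad b_S=\frac1n\sum_{i,k}u_k\mathbf 1\{(X_i,k)\in S\}.
$$

Their means are $\gamma U(S)+\theta D(S)$ and $U(S)$, respectively. With $\zeta=2\sqrt{\log(12M/\delta)/n}$, define

$$
\hat\gamma=\min\bigg\{\gamma_0,\ \min_{S:\ \sqrt{b_S}>\zeta}\Big(\frac{\sqrt{a_S}+\zeta}{\sqrt{b_S}-\zeta}\Big)^2\bigg\}. \tag{10}
$$

When no bound on $\gamma$ is available, we use $\gamma_0=1$ in (10).

**Lemma 3.** With probability at least $1-\delta/3$, we have $\hat\gamma\ge\gamma$ and, for every $S\in\mathcal S$ with $U(S)>0$,

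$$
\sqrt{\hat\gamma}\le\sqrt{\gamma+\theta\,\frac{D(S)}{U(S)}}+\frac{8\zeta}{\sqrt{U(S)}} . \tag{11}
$$

*Proof:* Let $\hat\mu$ be any of the averages $a_S,b_S$, and let $\mu$ be its mean. The summands lie in $[0,1]$ and have variance at most $\mu$. With probability at least $1-\delta/3$, all these averages satisfy

$$
|\hat\mu-\mu|\le\zeta\sqrt{\mu/2}+\zeta^2/4 .
$$

This implies $|\sqrt{\hat\mu}-\sqrt\mu|\le\zeta$. Indeed, $\hat\mu\le(\sqrt\mu+\zeta)^2$. The other direction is trivial if $\sqrt\mu\le\zeta$, and otherwise follows from $\sqrt\mu-\sqrt{\hat\mu}\le|\mu-\hat\mu|/\sqrt\mu$.

On this event, each numerator in (10) is at least $\sqrt{\gamma U(S)}$, and each denominator is at most $\sqrt{U(S)}$. Hence $\hat\gamma\ge\gamma$.

Let $g$ denote the first term on the right of (11), and let $\xi=\zeta/\sqrt{U(S)}$. If $g>1$ or $\xi>1/4$, then (11) is trivial. Otherwise, $S$ takes part in (10), and $\sqrt{\hat\gamma}\le(g+2\xi)/(1-2\xi)\le g+8\xi$. □

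### C. Convergence Analysis

We first record the testing bounds needed to prove optimality.

**Lemma 4.** Let $\delta\le1/20$. Let $Q_0,\dots,Q_J$ be distributions on a finite set such that, for all $j$,

$$
\chi^2(Q_j\|Q_0)\le\kappa\le\min\Big\{\frac14,\ \frac{\log(J/\delta)}{32n}\Big\}.
$$

The following statements hold for $n$ independent observations.

1) If $J\ge2$, every estimator of $j\in[J]$ errs with probability greater than $\delta$ under some $Q_j$.
2) If the ratios $dQ_j/dQ_0$, $j\in[J]$, are pairwise uncorrelated under $Q_0$, then every test of $Q_0$ against $\{Q_1,\dots,Q_J\}$ errs with probability greater than $\delta$ under one of these distributions.

*Proof:* Suppose first that $J<1/\delta$, so that $n\kappa\le\log(1/\delta)/16$. We have $\sum(\sqrt{Q_j}-\sqrt{Q_0})^2\le\kappa$. Any two of the distributions therefore have Hellinger affinity at least $1-2\kappa\ge e^{-4\kappa}$. By Le Cam's inequality, the two error probabilities of a test between them sum to at least $\frac12e^{-8n\kappa}\ge\frac12\sqrt\delta>2\delta$. Both statements follow.

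Now suppose that $J\ge1/\delta\ge20$. The likelihood ratio $Z_j$ of the whole sample satisfies $\mathbb E_0Z_j^2\le e^{n\kappa}\le J^{1/16}$. By the Cauchy–Schwarz inequality, the average success probability of an estimator $\hat\jmath$ is at most

$$
\frac1J\sum_j\sqrt{J^{1/16}\,\mathbb P_0(\hat\jmath=j)}\le J^{-15/32}<\frac12 .
$$

Under the hypothesis of 2), the $Z_j$ are uncorrelated, so $\mathbb E_0|J^{-1}\sum_jZ_j-1|\le J^{-15/32}<1/2$. The error under $Q_0$ and the average error under the alternatives then sum to more than $1/2$. □

**Theorem 1 (Main theorem).** Let $\ell$ be any loss with $A,B<\infty$. Let $n,M\ge1$, $N\ge2$, $0<\delta\le1/20$, $0\le p\le1/12$, and $0\le\gamma_0<1$. Put

$$
\theta_0=1-\gamma_0,\qquad s=\frac{\log(N/\delta)}n,\qquad r=\frac{\log(M/\delta)}{np}.
$$

Then

$$
\varepsilon^*\asymp A\min\{1,\sqrt s\}+B\min\Big\{1,\sqrt{\frac s{\theta_0}}\Big\}+K\Big(\frac{\sqrt s}{\theta_0}\Big)+\min\{A,B\}\min\Big\{\gamma_0,\frac{\sqrt{\gamma_0r}}{\theta_0}\Big\}, \tag{12}
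$$

where the last minimum is $\gamma_0$ if $p=0$. The upper bound is attained by minimizing (4) with the weights from (7) and $\Lambda=\{\theta_0\}$. This learner does not use $p$. If $\gamma=\gamma_0$ is known, then (12) holds with its last term deleted.

*Proof of the upper bound:* Let $f^*$ minimize $R$ over $F$. Loss differences are bounded by $A+B$. By Hoeffding's inequality, with probability at least $1-\delta/3$, all $f\in F$ satisfy

$$
R(f)-R(f^*)\le\hat R(f)-\hat R(f^*)+2(A+B)\min\{1,\sqrt s\}. \tag{13}
$$

We work on the intersection of this event with those of Lemmas 1 and 3, and apply (9) to $(f_n,f^*)$. The first bracket is nonpositive. The second bracket is at most $A$ by definition, and it is at most $B$ by (5). Thus

$$
\hat R(f_n)-\hat R(f^*)\le(1-\rho)\min\{A,B\}+\Omega. \tag{14}
$$

Since $\theta_0\le\theta$, we have $\Omega\le\min\{2B,4\omega(\theta_0)\}$. We use the first bound when $z>\theta_0$ and the second otherwise. As $z\le2s$, it follows from (2) that $\Omega$ is at most a constant times the sum of the second and third terms of (12).

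By (8), we always have $1-\rho\le\gamma_0$. If $p>0$, then (3), (8), and (11) also give

$$
1-\rho\lesssim(\sqrt{\gamma r}+r)/\theta. \tag{15}
$$

For $r\le\gamma_0$, the right side is at most $2\sqrt{\gamma_0r}/\theta_0$. For $r>\gamma_0$, the last minimum in (12) equals $\gamma_0$. This proves the upper bound. When $\gamma=\gamma_0$, we have $\hat\gamma=\gamma$ and $\rho=1$, so the last term is absent.

*Proof of the lower bound:* It suffices to obtain each term separately. Throughout, we write $\gamma=\gamma_0$ and $\theta=\theta_0$.

Choose $L\subset[m]$ with $h=u(L)\in[1/3,1/2]$. Such a set exists: adding labels in decreasing order of probability first reaches mass at least $1/3$ at a value in $[1/3,2/3]$, and we may pass to the complement.

Steps 1–3 share the following construction, in which the noise level is exactly $\gamma$. The input space consists of a point $x_0$ and the cube $\{\pm1\}^N$, each of mass $1/2$. At $x_0$, all hypotheses agree and the clean label is a fixed element outside $L$. Hence $\{x_0\}\times L$ satisfies (3). Fix $v=\ell(a')-\ell(a)\in V$. On the cube, let

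$$
f_j(x)=a\ \text{ if }x_j=1,\qquad f_j(x)=a'\ \text{ if }x_j=-1,\qquad j\in[N].
$$

Put $\kappa=\min\{1,s\}/32$. In each step we construct $D_1,\dots,D_N$ whose noisy laws have $\chi^2$-divergence at most $\kappa$ from a common $Q_0$. Under $D_j$, all hypotheses other than $f_j$ have the same excess risk, which we call the *gap*. By part 1) of Lemma 4, $\varepsilon^*$ is at least the gap. We then take the supremum over $v$.

*Step 1 (first term).* Since $V=-V$, we may assume $\bar v\ge0$. On the cube, let $D_j$ have label law $u$ and conditional input density $1+\sqrt\kappa\,x_j$ with respect to the uniform law. The reference $Q_0$ has uniform inputs on the cube. The divergence is at most $\kappa$, and the gap is $\sqrt\kappa\,\bar v/4$.

*Step 2 (second term).* Now let the input be uniform on the cube. Under $D_j$, let the clean label law be $\eta_+$ if $x_j=1$ and $\eta_-$ otherwise. Let $Q_0$ be the noisy law obtained from $\eta=(\eta_++\eta_-)/2$. Direct calculation gives

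$$
\text{gap}=\frac18\sum_kv_k(\eta_+-\eta_-)_k,\qquad
\chi^2(Q_j\|Q_0)=\frac18\sum_k\frac{\theta^2(\eta_+-\eta_-)_k^2}{\theta\eta_k+\gamma u_k}, \tag{16}
$$

with $0/0=0$. Let $k\ne l$ index a largest and a smallest coordinate of $v$, so that $v_k-v_l\ge\|v^\circ\|_\infty$. Take

$$
\eta_\pm=\frac{1\pm\alpha}2e_k+\frac{1\mp\alpha}2e_l,\qquad\alpha=\min\{1,\sqrt{\kappa/\theta}\}.
$$

The divergence is at most $\theta\alpha^2\le\kappa$, and the gap is at least $\alpha\|v^\circ\|_\infty/8$.

*Step 3 (third term).* If $\gamma<1/2$ or $s>1$, then (2) shows that the third term is at most twice the second. Assume otherwise, and let $\tau=\sqrt\kappa/\theta$. Definition (1) can be written as

$$
K(v,\tau)=\min\{\|y\|_\infty+\tau\|y'\|_2:\ y+y'=v^\circ\}.
$$

The right side is a norm of $v^\circ$. Under the inner product weighted by $u$, its dual norm is $\max\{\|\cdot\|_1,\|\cdot\|_2/\tau\}$. Hence there is $g\in\mathbb R^m$ such that

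$$
\|g\|_1\le1,\qquad\|g\|_2\le\tau,\qquad\sum_ku_kg_kv_k^\circ=K(v,\tau).
$$

Since $\|g^\circ\|_1\le2$, the positive and negative parts of $g^\circ$ have a common $u$-mean $c\le1$. Therefore,

$$
\eta_\pm(k)=u_k\big((\pm g_k^\circ)_++1-c\big)
$$

defines two probability vectors, with $(\eta_+-\eta_-)_k=u_kg^\circ_k$. By (16), the gap is $K(v,\tau)/8$, and the divergence is at most $\theta^2\tau^2/(8\gamma)\le\kappa$. By (2), $K(\tau)\gtrsim K(\sqrt s/\theta)$. Steps 1–3 also prove the lower bound for a known noise level.

*Step 4 (fourth term).* Assume that $\gamma>0$ and $H=\min\{A,B\}>0$. Set

$$
\Delta=\frac1{14}\min\{\gamma\theta,\sqrt{\gamma r}\},\qquad\pi=\frac\theta{\theta+\Delta},\qquad\lambda=\frac2{1+\pi}\in[1,2].
$$

We compare a distribution $D_0$ at noise level $\gamma$ with distributions $D_1,\dots,D_M$ at noise level $\gamma-\Delta$. They all have the same input law.

Choose $v,v'\in V$ and labels $k,l$ such that $\bar v\ge A/2$ and $v'_k-v'_l\ge B/2$. We use two hypotheses $f,f'$ that differ only at the three inputs below.

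| Input | Mass | $\ell(f')-\ell(f)$ | Label law under $D_0$ |
|---|---|---|---|
| first | $H/(32\bar v)$ | $v$ | $u$ |
| second | $\lambda H/(32(v'_k-v'_l))$ | $-v'$ | $e_k$ |
| third | $\lambda H/(32(v'_k-v'_l))$ | $v'$ | $e_l$ |

Their total mass is at most $5/16$. Under $D_j$ with $j\ge1$, each label law $\eta$ in the table is replaced by $\pi\eta+(1-\pi)u$. The noisy label law is then $\theta\eta+\gamma u$ in every case, so these inputs reveal nothing about $j$.

The difference $R(f')-R(f)$ equals $H(1-\lambda)/32$ under $D_0$. Under the other distributions it equals $H(1-\lambda\pi)/32$, because the contributions of $u$ at the last two inputs cancel. These two numbers have opposite signs and common absolute value

$$
\frac H{32}\cdot\frac{\Delta}{2\theta+\Delta}\ge\frac{H\Delta}{96\,\theta}. \tag{17}
$$

It remains to supply anchors. Add the cube $\{\pm1\}^M$, with total mass $6p\le1/2$ spread uniformly. Put the remaining mass on one further input with label law $u$. Let $\nu$ be $u$ conditioned on the complement of $L$. On the cube, $D_0$ has label law $\nu$, and $D_j$ has label law

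$$
\nu\ \text{ if }x_j=1,\qquad\frac{(\theta-\Delta)\nu+2\Delta u}{\theta+\Delta}\ \text{ if }x_j=-1 .
$$

Let $\mathcal S$ consist of the sets $S_j=\{x:x_j=1\}\times L$. Then $U(S_j)=3ph\ge p$ and $D_0(S_j)=D_j(S_j)=0$, so all the distributions are admissible.

On the cube, the noisy label law is $q=\theta\nu+\gamma u$ under $D_0$, and it is $q+\Delta x_j(\nu-u)$ under $D_j$. The likelihood ratios are therefore pairwise uncorrelated under $Q_0$. We have $q=\gamma u$ on $L$ and $q\ge u$ off $L$. Consequently,

$$
\chi^2(Q_j\|Q_0)\le6p\Delta^2\Big(\frac h\gamma+\frac{h^2}{1-h}\Big)\le\frac{6p\Delta^2}\gamma\le\min\Big\{\frac14,\frac{\log(M/\delta)}{32n}\Big\}.
$$

Choosing the better of $f$ and $f'$ amounts to testing $Q_0$ against $\{Q_1,\dots,Q_M\}$. By part 2) of Lemma 4, $\varepsilon^*$ is at least the quantity in (17), which is at least a constant times the fourth term of (12). □

The learner can also do without the bound $\gamma_0$.

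**Corollary 1.** Use $\gamma_0=1$ in (10) and $\Lambda=\{2^{-j}:0\le j\le\lceil\log_2n\rceil\}$. Let $s'=n^{-1}\log(N\log_2(4n)/\delta)$. For every $\gamma<1$ and every $D$ satisfying (3), with probability at least $1-\delta$, the excess risk is at most an absolute constant times

$$
A\min\{1,\sqrt{s'}\}+B\min\Big\{1,\sqrt{\frac{s'}\theta}\Big\}+K\Big(\frac{\sqrt{s'}}\theta\Big)+\min\{A,B\}\min\Big\{1,\frac{\sqrt{\gamma r}+r}\theta\Big\}.
$$

*Proof:* Inequalities (13)–(15) still hold, and $z\le2s'$. If $\theta\ge1/n$, we bound $\Omega$ as before, using a level $\vartheta\in(\theta/2,\theta]$. If $\theta<1/n$, then $s'\ge\theta$, and $\Omega\le2B$ suffices. □

When $N\ge\log n$ and $r\le\gamma$, this is the rate (12) at the true noise level.

We next return to the asymptotic statement of [1], for an arbitrary class $F$. Let $\mathcal N_n(\alpha)$ be the smallest size of an $\alpha$-net of $F$ for the distance

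$$
\frac1n\sum_i\|\ell(f(X_i))-\ell(f'(X_i))\|_\infty .
$$

We adopt the usual measurability conventions of [21]. Under them, an integrable envelope and the condition $\log\mathcal N_n(\alpha)=o_P(n)$ for all $\alpha>0$ imply that $\sup_F|\hat R-R|\to0$ in probability [21, Th. 2.4.3]. The proof in [1] also relies on a uniform law of large numbers.

**Theorem 2.** Let the $\sigma$-field of $\mathcal X$ be countably generated, and let $\ell$ be any loss. Suppose that $|\ell(f(x),k)|\le\Phi(x)$ for all $f\in F$ and all $k$, where $\mathbb E\Phi(X)<\infty$. Suppose that $\log\mathcal N_n(\alpha)=o_P(n)$ for all $\alpha>0$. Finally, suppose that $A=0$ or

$$
\operatorname*{ess\,inf}_x\ \min_k\ \mathbb P(Y=k\mid X=x)=0. \tag{18}
$$

Then weights can be computed from (7), with no information about $\gamma<1$, such that every $1/n$-approximate minimizer $f_n$ of (4) satisfies $R(f_n)\to\inf_FR$ in probability.

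*Proof:* Take $\delta=1/(20n)$, and take $\gamma_0$ and $\Lambda$ as in Corollary 1. Choose $\alpha\in\{1,1/2,\dots,1/n\}$ to minimize $\alpha+n^{-1}\log\mathcal N_n(\alpha)$. Let $G$ be a smallest $\alpha$-net, and let $N=|G|$. Then $\alpha$ and $z$ tend to zero in probability. Enumerate the sets $E\times\{k\}$ with $E$ in a countable algebra that generates the $\sigma$-field, and let $\mathcal S$ consist of the first $n$ of them.

Compute the weights for the loss clipped to $[-b,b]$, where $b=z^{-1/4}$. Lemma 1 applies because $b$ and $G$ depend only on the inputs. The clipped loss has $B\le4b$, so (2) gives $\Omega=O(b(\sqrt z+z)/\theta)=o_P(1)$.

Replacing a hypothesis by its net point and clipping the loss changes each of $\hat R$, $\hat R_\beta$, and $\hat R_u$ by at most

$$
\alpha+\frac1n\sum_i(\Phi(X_i)-b)_+=o_P(1).
$$

Thus (9) holds for the original loss, uniformly over $f,f'\in F$, with remainder $o_P(1)$.

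For $f=f_n$, the first bracket in (9) is at most $1/n$. The second bracket vanishes if $A=0$, and in general it is at most $2n^{-1}\sum_i\Phi(X_i)=O_P(1)$.

Under (18), for every $\epsilon>0$ there is a set $S=E\times\{k\}$ with $D(S)<\epsilon\, U(S)$. By approximation in measure, $E$ can be taken from the algebra. Lemma 3 then gives $\hat\gamma\to\gamma$, and (8) gives $\rho\to1$, both in probability.

In either case, $\hat R(f_n)\le\inf_F\hat R+o_P(1)$. The uniform law of large numbers completes the proof. □

Condition (18) follows from the anchor assumption of [1] whenever the posterior is continuous at an anchor in the support of $X$.

### D. Two Instantiations

We evaluate (12) for bounded versions of the two losses considered in [1]. From here on, $u$ is uniform, and we drop the subscripts of $\gamma_0$ and $\theta_0$.

*1) Multinomial Logistic Loss:* Let $\ell(a,k)=-a_k+\log\sum_le^{a_l}$, with scores satisfying $\sum_k|a_k|^q\le1$, where $2\le q<\infty$. For $v=\ell(a')-\ell(a)$, we have $v^\circ=(a-a')^\circ$. Hence $B\asymp1$ and $\|v^\circ\|_q\le4m^{-1/q}$.

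The mean of $\ell(a)$ exceeds $\log m$ by $\log(m^{-1}\sum_ke^{a_k^\circ})\asymp\|a^\circ\|_2^2$. The supremum of this quantity has order $m^{-2/q}$, so $A\asymp m^{-2/q}$.

To bound $K$, take $t=0$, $t=\|v^\circ\|_\infty$, and $t=\tau^{2/q}\|v^\circ\|_q$ in (1). For the last choice, use $(|x|-t)_+^2\le|x|^qt^{2-q}$. This proves the upper bound in

$$
K(\tau)\asymp\min\{1,\ \tau m^{-1/q},\ (\tau^2/m)^{1/q}\}.
$$

For the lower bound, let $a=-a'$ have an even number $j$ of nonzero entries $\pm j^{-1/q}$, with balanced signs. Then $K(v,\tau)=2j^{-1/q}\min\{1,\tau\sqrt{j/m}\}$, and we choose $j\asymp\min\{m,\max\{1,m/\tau^2\}\}$. Theorem 1 gives

$$
\varepsilon^*\asymp\min\Big\{1,\sqrt{\frac s\theta}\Big\}+\min\Big\{1,\frac{\sqrt s}{\theta m^{1/q}},\Big(\frac s{m\theta^2}\Big)^{1/q}\Big\}+m^{-2/q}\min\Big\{\gamma,\frac{\sqrt{\gamma r}}\theta\Big\}.
$$

In the range $1\le s/\theta^2\le m$, the middle term is proportional to $n^{-1/q}$. For $q=2$, not knowing $\gamma$ costs $O(1/m)$, even without anchors.

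*2) One-vs-One Hinge Loss:* Let the outputs be arrays with $a_{kl}=-a_{lk}\in[-1,1]$, and let $\ell(a,k)=\sum_{l\ne k}(1-a_{kl})_+$. The sum over $k$ is constant, so $A=0$. Also, $B\le2m$.

Take $a_{kl}=1$ for $k\le m/2<l$, take $a_{kl}=0$ within each half, and let $a'=-a$. Then $|v_k|\ge2\lfloor m/2\rfloor$ for every $k$. It follows that $K(\tau)\asymp m\min\{1,\tau\}$ and

$$
\varepsilon^*\asymp m\min\{1,\sqrt s/\theta\},
$$

whether or not anchors exist.

### E. Discussion

*The gap in the earlier bounds.* For the hinge loss above, the dependence on $\theta$ in the upper bound of [5] is correct. For the zero-one loss, the nonzero elements of $V$ are the vectors $e_k-e_l$. Hence $A=0$, $B=1$, and $K(\tau)=\min\{1,\tau\sqrt{2/m}\}$. The number of examples needed for a small excess risk $\varepsilon$ is therefore

$$
n\asymp\frac{\log(N/\delta)}{\varepsilon^2}\Big(\frac1\theta+\frac1{m\theta^2}\Big).
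$$

For this loss, the dependence in the lower bound of [5] is the correct one as long as $\theta\ge1/m$.

*Unbiased correction is not optimal.* Let $m\ge4$ be even. Consider two outputs with loss difference

$$
v=(1,-1,m^{-1/4},-m^{-1/4},\dots,m^{-1/4},-m^{-1/4}).
$$

Let $F$ contain the two constant hypotheses, and let the clean label always be $1$. Take $\delta=1/20$ and $\theta=m^{-1/4}n^{-1/2}$, and let $n\to\infty$. Here $A=0$, and the choice $t=m^{-1/4}$ in (1) gives $\limsup_n\varepsilon^*\lesssim m^{-1/4}$.

The unbiased method of [3]–[5], given the true $\gamma$, decides by the sign of $n^{-1/2}\sum_iv(\hat Y_i)$. This statistic converges in law to a normal variable with mean $m^{-1/4}$ and standard deviation $\|v\|_2\ge m^{-1/4}$. With limiting probability above $0.15$, that method has excess risk $1$. Thus no sharper analysis of it could give (12).

*When anchors are needed.* For $p=0$, the distributions in Step 4 do not depend on $n$, and their noisy laws coincide. Together with the upper bound, this shows that, for $\gamma_0>0$, all finite classes can be learned consistently without anchors if and only if $\min\{A,B\}=0$. Adding an isolated anchor of probability zero changes nothing in this example. The assumption of [1] therefore has to be understood in a sense such as (18).

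*Scope.* Unlike the weights of [1], ours may place mass on a label that was not observed at a given input. The program (7) has constraints for each pair of hypotheses in $G$, so we make no claim of efficiency for exponentially large classes. Theorem 1 concerns the worst class of a given size and learners that output a member of it. A particular class may be easier, and predicting outside the class can be faster for strongly convex losses, as it is with clean labels [22].

## V. Conclusion

We have strengthened the consistency theorem of [1] to a minimax rate that is sharp up to absolute constants for every bounded loss. The loss enters only through two numbers and one function. The rate is attained by reweighted risk minimization, with weights fitted to soft-thresholded loss differences. It remains open to find the corresponding rates for an arbitrary unknown transition matrix and for individual infinite classes.
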